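# Which Fréchet mean does a sample choose on the circle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a probability measure on the circle. Its set $K$ of Fréchet means can be any nonempty closed set. Unless $\mu$ is carried by two antipodal points, the empirical Fréchet mean converges in law to a measure $\omega_\mu$ on $K$. We compare $\omega_\mu$ with the law $\lambda_K$ of the point of $K$ nearest to a uniform random point. With no regularity assumption on $\mu$, we prove that $\omega_\mu\ge c\lambda_K$ for an absolute constant $c>0$, and that $\omega_\mu$ is absolutely continuous with respect to $\lambda_K$. In particular, $\omega_\mu$ never has a singular continuous part. When $K$ is a Cantor set of length zero, the sample chooses among countably many means, namely the ends of the gaps.

## 1. Introduction

### 1.1. Distributions with several means

Outside Euclidean space, the mean squared distance to a random point may have several minimizers. This is not confined to symmetric examples, see [9]. The strong law of large numbers then says that empirical means approach the set of minimizers [2, 6, 16], but it does not say which minimizers they visit.

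Most work on this situation aims at recovering the whole set, by relaxing the minimization [3] or by building confidence regions [12]. Closer to our subject, Eltzner [5] uses the way an estimator moves between finitely many minimizers to test for uniqueness. We know of no result describing the law of the chosen minimizer for a general infinite set, nor of a bound on this law that is uniform over all distributions.

### 1.2. The selection law on the circle

We give the circle length one. Thus $\mathbb S^1=\mathbb R/\mathbb Z$, with arclength distance $d$ and uniform probability $\lambda$. For a probability measure $\mu$, set
$$F_\mu(p)=\frac12\int d^2(x,p)\,d\mu(x),\qquad K=\operatorname{argmin}F_\mu .$$
Charlier [4] characterized the measures for which $K$ is one point, by comparing $\mu$ with $\lambda$ around the antipode of that point. Hotz and Huckemann [8] obtained limit theorems for a unique mean and described the arcs on which $F_\mu$ is constant.

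It is remarked in [4, Section 5.1] that the mean of a sample can be well defined when the mean of $\mu$ is not. We ask what it then estimates. Let $\mu^n$ be the empirical measure of $n$ independent points of law $\mu$, and let $p_n^*$ be any measurable minimizer of $F_{\mu^n}$. We assume throughout that

> (H) $\mu$ is not carried by a pair of antipodal points.

This only removes Dirac masses and the case where large samples themselves have two symmetric means. Under (H), a routine argument shows that $p_n^*$ converges in law (Proposition 3.3).

**Definition 1.1.** The *selection law* $\omega_\mu$ is the limit law of $p_n^*$.

Theorem 4.1 shows that the uniform measure, which is the benchmark for uniqueness in [4], is also the benchmark for selection. The law $\omega_\mu$ has the same null sets as the law of the Fréchet mean nearest to a uniform point, and it dominates a universal multiple of that law.

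The difficulty is one of regularity. The measure $\omega_\mu$ is the law of the minimizer on $K$ of a Gaussian process $G$. For a smooth nondegenerate process, one would argue that critical points avoid any given null set. For Brownian motion the conclusion is false: by Blumenthal's zero-one law, its minimizer on the triadic Cantor set has no atom. Our process lies in between. Its derivative is Brownian, so it can have critical points in a Cantor set of dimension larger than $1/2$. We have to show that the minimum is not attained at one of them.

### 1.3. Organization of the paper

Section 2 fixes the notation. In Section 3 we construct $G$ and deduce a correlation inequality from the criterion of [4]. The main theorem is stated and proved in Section 4. Section 5 returns to the empirical mean.

## 2. Notations

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

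### 2.1. Gaps and coordinates

The *gaps* of a nonempty closed set $L\subset\mathbb S^1$ are the components of its complement. For a compact set $L\subset\mathbb R$, they are the bounded components. An *end* is an endpoint of a gap, and an *inner point* is a limit of points of $L$ from both sides. On the circle, the image of $\lambda$ under the nearest point projection onto $L$ is
$$\lambda_L=\lambda|_L+\sum_{I=]u,v[\ \text{gap of }L}\frac{|I|}{2}(\delta_u+\delta_v).$$

We put the origin at a point of $K$ and identify $\mathbb S^1$ with $[0,1[$. Let $\nu$ be the image of $\mu$ under the antipodal map, and set
$$m(t)=\nu([0,t[),\qquad \Phi(t)=\int_0^t(s-m(s))\,ds,$$
$$\phi_t(x)=(t-x)_+,\qquad f_0(x)=x-\tfrac12,\qquad \psi_t=\phi_t+tf_0-\tfrac{t^2}{2}.$$
A direct computation gives $\frac12d^2(x+\frac12,t)-\frac12d^2(x+\frac12,0)=-\psi_t(x)$. Hence
$$F_\mu(t)-F_\mu(0)=-\int\psi_t\,d\nu=\Phi(t)-t\Phi(1).\tag{2.1}$$
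This identity holds for any measure and any origin. We also write $\sigma^2=2\min F_\mu=\int f_0^2\,d\nu$. Since $\int F_\mu\,d\lambda=1/24$, we have $0<\sigma^2\le1/12$.

### 2.2. Gaussian tools

We use Slepian's inequality [15]. If $(\xi_i)$ and $(\xi_i')$ are centered Gaussian families with unit variances, and $\mathbb E\xi_i\xi_j\ge\mathbb E\xi_i'\xi_j'$ for all $i,j$, then for all levels $x_i$,
$$\mathbb P(\xi_i\ge x_i\ \forall i)\ge\mathbb P(\xi_i'\ge x_i\ \forall i).$$
It extends to continuous processes by approximation. Comparison with independent copies shows that, within a Gaussian family with nonnegative covariances, events of this form are positively correlated.

Let $W$ be a two-sided Brownian motion and $Y(t)=\int_0^tW(s)\,ds$. The probability that $t+Y(t)$ stays nonnegative up to a large time $T$ is of order $T^{-1/4}$, see [11, 7]. By scaling, for $y,r>0$,
$$\mathbb P\big(Y(t)\ge-yt\ \ \forall t\in[0,r]\big)\ge c\min(1,y^2/r)^{1/4}.\tag{2.2}$$

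## 3. The Fréchet functional on its set of minimizers

### 3.1. Balanced functions

**Definition 3.1.** Let $L\subset\mathbb R$ be compact, with convex hull $J$. A nondecreasing function $m:J\to J$ is *balanced* on $L$ if $m(t)=t$ on $L$, and if $\int_{\min L}^t(s-m(s))\,ds$ is nonnegative on $J$ and vanishes on $L$.

This property is preserved by translation, by the reflection $m\mapsto-m(-\,\cdot)$, and by restriction to a segment with endpoints in $L$. Such a segment is mapped into itself by $m$. The next lemma is the criterion of [4, Section 4], with equality allowed.

**Lemma 3.2.** *The function $m(t)=\nu([0,t[)$ is balanced on $K\cup\{1\}$ and continuous at each point of this set. Moreover $F_\mu(t)-F_\mu(0)=\Phi(t)$.*

*Proof.* The function (2.1) is nonnegative and vanishes on $K\cup\{1\}$. Its right derivative at $0$ is $-m(0+)-\Phi(1)\ge0$, and its left derivative at $1$ is $-\Phi(1)\le0$. Thus $\Phi(1)=m(0+)=0$. At any other $t\in K$, the one-sided derivatives give $m(t+)\le t\le m(t-)$. ∎

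It follows that, for $s<t$ in $K\cup\{1\}$,
$$\nu|_{[s,t[}\ \text{ has mass } t-s\ \text{ and barycenter }\ (s+t)/2.\tag{3.1}$$

Every nonempty closed set is the set of Fréchet means of a smooth positive density. Indeed, let $\chi\ge0$ be smooth, with this zero set and with $|\chi''|<1$. If $\nu$ has density $1-\chi''$, then $F_\mu-\chi$ is constant.

### 3.2. The Gaussian limit

Let $b$ be a Brownian bridge on $[0,1]$, and set
$$\bar b=\int_0^1b(m(s))\,ds,\qquad G(t)=\int_0^t\big(b(m(s))-\bar b\big)\,ds .$$
The covariance of $G(s)$ and $G(t)$ is that of $\psi_s$ and $\psi_t$ under $\nu$. In particular, the law of the increments of $G$ depends neither on the origin nor on the orientation.

**Proposition 3.3.** *Almost surely, $G$ has a unique minimizer $\tau$ on $K$, and $p_n^*$ converges in law to $\tau$.*

*Proof.* For $p\ne q$ in $K$, the variance of $G(p)-G(q)$ is $\frac14\int(d^2(x,p)-d^2(x,q))^2d\mu(x)$. It is positive by (H), since the two points equidistant from $p$ and $q$ are antipodal. A continuous Gaussian process on a compact metric space with nondegenerate increments has almost surely a unique minimizer [10, Lemma 2.6].

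Let $m_n$ be the function $m$ associated with $\mu^n$. By Donsker's theorem and Skorokhod's representation, we may assume that $\sqrt n(m-m_n)\to b\circ m$ uniformly, almost surely. By (2.1),
$$\sqrt n\,\big(F_{\mu^n}(t)-F_{\mu^n}(0)\big)=\sqrt n\,\Phi(t)+G_n(t),\tag{3.2}$$
where $G_n\to G$ and $G_n'\to b\circ m-\bar b$ uniformly. A minimizer $t_n$ of (3.2) satisfies $\sqrt n\,\Phi(t_n)+G_n(t_n)\le G_n(\tau)$. Every limit point of $(t_n)$ therefore lies in $K$ and minimizes $G$ there. Thus the whole set of minimizers of $F_{\mu^n}$ converges to $\tau$. ∎

### 3.3. Comparison with the uniform measure

If $m$ is balanced on a set $L$ containing $0$, we write $Y_m(t)=\int_0^tW(m(s))\,ds$. The uniform measure corresponds to $Y_m=Y$. For $0<s\le t$, the covariance and the correlation of $Y(s)$ and $Y(t)$ are
$$\Gamma(s,t)=\frac{s^2(3t-s)}6\quad\text{and}\quad\rho\big(\sqrt{s/t}\big),\qquad\text{where }\ \rho(x)=\frac{3x-x^3}{2}.$$

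**Lemma 3.4.** *Let $m$ be balanced on $L$, with $\min L=0$. For $0<s\le t$ in $L$,*
$$0<\operatorname{Var}Y_m(t)\le t^3/3,\qquad \operatorname{Corr}\big(Y_m(s),Y_m(t)\big)\ge\rho\big(\sqrt{s/t}\big).$$
*Consequently, for $0<y\le\sqrt r$,*
$$\mathbb P\big(Y_m(t)\ge-yt\ \ \forall t\in L\cap[0,r]\big)\ge c\,(y^2/r)^{1/4}.\tag{3.3}$$

*Proof.* Define $\Phi$ from $m$ as above, and let $D(s)=2\int_0^s\Phi$. This function is nonnegative and nondecreasing. Since $\Phi(s)=0$, integration by parts gives
$$\operatorname{Cov}\big(Y_m(s),Y_m(t)\big)=\int_0^sm(x)(s+t-2x)\,dx=\Gamma(s,t)-D(s).$$
The bounds on the variance follow, positivity coming from $\int_0^tm=t^2/2$.

Next, $2/\Gamma(s,t)\le3/s^3+3/t^3$, because
$$(3t-s)(s^3+t^3)-4st^3=(t-s)^2(3t^2+st-s^2)\ge0.$$
By the inequality of arithmetic and geometric means, and since $D(t)\ge D(s)$,
$$\sqrt{\Big(1-\frac{3D(s)}{s^3}\Big)\Big(1-\frac{3D(t)}{t^3}\Big)}\le1-\frac{D(s)}2\Big(\frac3{s^3}+\frac3{t^3}\Big)\le1-\frac{D(s)}{\Gamma(s,t)}.$$
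This is the correlation inequality. Finally, apply Slepian's inequality to the normalized processes, with levels $-yt/\sqrt{t^3/3}$. The variance bound and (2.2) give (3.3). ∎

## 4. The selection law

### 4.1. Main result

**Theorem 4.1.** *There is an absolute constant $c>0$ such that every probability measure $\mu$ satisfying (H) has the following properties.*

1. $\omega_\mu\ge c\,\lambda_K$.
2. *$\omega_\mu$ is absolutely continuous with respect to $\lambda_K$.*

By Statement 1, each Fréchet mean is chosen with probability at least $c$ times the length of the arc of points that are closer to it than to any other mean. The order of magnitude is exact when $K$ is a regular polygon and $\mu$ has the same symmetry.

Together, the two statements determine the type of $\omega_\mu$. It has an atom at every end of $K$, and the remaining part is equivalent to Lebesgue measure on $K$. If $K$ is the triadic Cantor set, the limit of $p_n^*$ has support $K$ and is nevertheless almost surely a triadic rational.

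There is no universal upper bound on $d\omega_\mu/d\lambda_K$. Let $\nu$ have masses $\varepsilon,1-2\varepsilon,\varepsilon$ at $\frac\varepsilon2,\frac12,1-\frac\varepsilon2$. Then $K=\{0,\varepsilon,1-\varepsilon\}$, and $G(\varepsilon)$ and $G(1-\varepsilon)$ have correlation $\varepsilon/(1-\varepsilon)$. Thus $\omega_\mu(\{0\})\ge1/4$, whereas $\lambda_K(\{0\})=\varepsilon$.

### 4.2. Proof of Theorem 4.1

We reduce the theorem to two propositions, which are proved in Sections 4.3 and 4.4.

**Proposition 4.2.** *Let $L\subset K$ be finite, and let $u$ be an end of a gap of $L$ of length $g$. Then $u$ minimizes $G$ on $L$ with probability at least $c\min(1,g/\sigma^2)$.*

**Proposition 4.3.** *Let $m$ be balanced on a compact set $L$ containing $0$. Almost surely, the following holds for Lebesgue almost every $a\in\mathbb R$. Every inner point of $L$ that minimizes $Y_m(t)-at$ on $L$ is a strict local minimizer of $Y(t)-at$ on $\mathbb R$.*

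*Statement 1.* Let $L_j$ be an increasing sequence of finite sets whose union is dense in $K$. By Proposition 4.2, the minimizer of $G$ on $L_j$ has law at least $c\lambda_{L_j}$. These minimizers converge almost surely to $\tau$. The nearest point projections onto $L_j$ converge almost everywhere to the projection onto $K$. The inequality therefore passes to the weak limit.

*Statement 2.* Let $N$ be a Borel set of inner points of $K$ with $\lambda(N)=0$. We must show that $\omega_\mu(N)=0$. We may assume that $K$ is infinite. After cutting $N$ into finitely many pieces and moving the origin, we may also assume that $N\subset\,]0,\ell[$, where $\ell\in K$ and $]\ell,1[$ contains two points of $K$. Set $L=K\cap[0,\ell]$.

The law of $b|_{[0,\ell]}$ is equivalent to Wiener measure. Given $b|_{[0,\ell]}$, the variable $\bar b$ is Gaussian. Its conditional variance is that of $\int_\ell^1b^*(m(s))\,ds$, where $b^*$ is a Brownian bridge on $[\ell,1]$. This variance is positive, since the covariance of $b^*$ is positive on $]\ell,1[^2$ and $m$ takes values in $]\ell,1[$ on a nontrivial interval. Hence the law of $(b-\bar b)|_{[0,\ell]}$ is absolutely continuous with respect to that of $(W-a)|_{[0,\ell]}$ under the σ-finite measure $\mathbb Q=\mathbb P\otimes da$.

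Let $\mathcal M$ be the set of strict local minimizers of $Y(t)-at$. If $\tau\in N$, then $\tau$ is an inner point of $L$ that minimizes $G$ on $L$. By Proposition 4.3, it is enough to prove that $\mathbb Q(\mathcal M\cap N\ne\emptyset)=0$.

The set $\mathcal M$ is countable, because each of its points is the unique minimizer on a segment with rational endpoints. By Fubini's theorem,
$$\int_{\mathbb R}\mathbb Q\big(\mathcal M\cap(N+x)\ne\emptyset\big)\,dx=\int\operatorname{Leb}(\mathcal M-N)\,d\mathbb Q=0.$$
The law of $W-a$ under $\mathbb Q$ is invariant under time shifts. The integrand on the left is therefore constant, and so it is zero. ∎

### 4.3. The lower bound

We prove Proposition 4.2. Choose the origin and the orientation so that $u=0$ and the gap is $]1-g,1[$. In this section $s$ and $t$ range over $L\setminus\{0\}$, and norms are those of $L^2(\nu)$. We write $f^\perp$ for the component of $f$ orthogonal to the affine functions, of which $1$ and $f_0/\sigma$ form an orthonormal basis.

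**Step 1: separating the slope at the origin.** Since $\int\psi_t\,d\nu=0$, we may realize $G(t)$ as $\xi(\psi_t)$, where $\xi$ is an isonormal Gaussian process on $L^2(\nu)$. For fixed $t$, set
$$f_1=\big(x-\tfrac t2\big)\mathbf 1_{x<t},\qquad f_2=\big(x-\tfrac{1+t}2\big)\mathbf 1_{x\ge t},\qquad f_3=\tfrac12(t-\mathbf 1_{x<t}),\qquad A_i=\|f_i\|^2 .$$
By (3.1), these three functions are centered and orthogonal, and
$$f_0=f_1+f_2+f_3,\qquad \psi_t=tf_2-(1-t)f_1,\qquad A_3=\tfrac14t(1-t)\le\sigma^2.$$
Thus $\langle\psi_t,f_0\rangle^2\le\|\psi_t\|^2(\sigma^2-A_3)$, which gives
$$\|\psi_t^\perp\|^2\ge\|\psi_t\|^2A_3/\sigma^2>0.\tag{4.1}$$
We can therefore write
$$G(t)=\|\psi_t^\perp\|\,\big(Z(t)+h(t)\zeta\big),\qquad Z(t)=\frac{\xi(\psi_t^\perp)}{\|\psi_t^\perp\|},\quad \zeta=\xi(f_0),\quad h(t)=\frac{\langle\psi_t,f_0\rangle}{\sigma^2\|\psi_t^\perp\|}.$$
The variable $\zeta$ has variance $\sigma^2$ and is independent of $Z$. By (4.1), $|h(t)|\le2/\sqrt{t(1-t)}$.

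Let $\delta=\sigma^2/12$. For $t\le\delta$ we have $\langle\psi_t,f_0\rangle\ge t\sigma^2-t^2/4\ge t\sigma^2/2$ and $\|\psi_t^\perp\|=\|\phi_t^\perp\|\le t^{3/2}$. So $h(t)\ge1/(2\sqrt t)$ in this range.

Let $y=\min(\sqrt g,\sigma)$. These bounds show that $G\ge0$ on $L$ as soon as $\zeta\in[y,2y]$ and the following three events occur:
$$E_1=\Big\{Z(t)\ge-\frac{y}{2\sqrt t}\ \text{ for }t\le\delta\Big\},\qquad E_2=\big\{Z(t)\ge20\ \text{ for }\delta\le t\le1-\delta\big\},$$
$$E_3=\Big\{Z(t)\ge\frac{6y}{\sqrt{1-t}}\ \text{ for }t\ge1-\delta\Big\}.$$

The correlations $R(s,t)$ of $Z$ are nonnegative. Indeed, Andréief's identity gives
$$\sigma^2\langle\phi_s^\perp,\phi_t^\perp\rangle=\frac16\int\det\big(1,x_i,\phi_s(x_i)\big)_{i\le3}\,\det\big(1,x_i,\phi_t(x_i)\big)_{i\le3}\,d\nu^{\otimes3},$$
and the two determinants have the same sign because $\phi_s$ and $\phi_t$ are convex. Consequently,
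$$\mathbb P(G\ge0\text{ on }L)\ge c\,\frac y\sigma\,\mathbb P(E_1)\,\mathbb P(E_2)\,\mathbb P(E_3).\tag{4.2}$$

**Step 2: near the origin.** Let $s<t\le\delta$, $x=\sqrt{s/t}$ and $\eta=t/\sigma^2\le1/12$. If $f$ vanishes outside $[0,t[$, the Cauchy–Schwarz inequality gives
$$\|f-f^\perp\|^2\le\Big(t+\frac t{4\sigma^2}\Big)\|f\|^2\le\frac t{\sigma^2}\|f\|^2.$$
Put $e_t=\phi_t/\|\phi_t\|$. As $\langle\phi_s,\phi_t\rangle$ is the covariance of $Y_m$, Lemma 3.4 gives $\langle e_s,e_t\rangle\ge\rho(x)$. We obtain the two bounds
$$R(s,t)\ge\langle e_s^\perp,e_t^\perp\rangle\ge\rho(x)-\eta x,\qquad 1-R(s,t)\le\frac{\|e_s^\perp-e_t^\perp\|^2}{2\|e_s^\perp\|\|e_t^\perp\|}\le\frac{1-\rho(x)}{1-\eta}.$$
Use the first when $x\le1/2$. When $x\ge1/2$, use the second together with $1-\rho(x)\le\frac32(1-x)^2$. In both cases,
$$R(s,t)\ge\rho(x)-6\eta x(1-x)^2.$$

A change of time absorbs this error. Let $T(t)=t\exp(t/\delta)$, which lies in $[t,3t]$, and let $x'=\sqrt{T(s)/T(t)}=x\exp(-6\eta(1-x^2))$. Then $x-x'\ge\frac92\eta x(1-x^2)$. By concavity of $\rho$,
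$$\rho(x)-\rho(x')\ge\tfrac32(1-x^2)(x-x')\ge6\eta x(1-x)^2.$$
So on $L\cap\,]0,\delta]$ the correlations of $Z$ dominate those of $Y\circ T$. Slepian's inequality and (2.2) yield
$$\mathbb P(E_1)\ge\mathbb P\big(Y(z)\ge-yz/4\ \ \forall z\in[0,3\delta]\big)\ge c\sqrt{y/\sigma}.$$

The same comparison holds near $1$, by reflection. The event $E_3$ imposes no condition unless $g\le\delta$, and in that case $y^2=g$. By the Markov property at time $y^2$,
$$\begin{aligned}\mathbb P(E_3)&\ge\mathbb P\big(Y(z)\ge6yz\ \ \forall z\in[y^2,3\delta]\big)\\&\ge\mathbb P\big(Y(y^2)\ge6y^3,\ W(y^2)\ge7y\big)\,\mathbb P\big(Y(z)\ge-yz\ \ \forall z\in[0,3\delta]\big)\ge c\sqrt{y/\sigma}.\end{aligned}$$

**Step 3: away from the origin.** We show that $\mathbb P(E_2)\ge c$. By reflection and positive correlation, it suffices to consider $L\cap[\delta,1/2]$. This set lies in $[\delta,96\delta]$, because $t(1-t)\le4\sigma^2$.

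Take $s<t$ in it, put $\beta=t-s$, and use the functions $f_i$ associated with $s$. By (3.1) and the Cauchy–Schwarz inequality on $[s,t[$, we have $A_2\ge\beta(1-t)^2/4\ge\beta/16$. Moreover,
$$\phi_t-\phi_s=\beta\mathbf 1_{x<s}+(t-x)\mathbf 1_{s\le x<t},$$
and $\mathbf 1_{x<s}$ differs from $2(f_1+f_2)$ by an affine function. Hence
$$\|\psi_t^\perp-\psi_s^\perp\|\le2\beta\sqrt{A_1+A_2}+\beta^{3/2}\le6\beta\sqrt{A_1+A_2}.$$
On the other hand, (4.1) gives $\|\psi_s^\perp\|^2\ge s^2(A_1+A_2)/96$. It follows that $Z(t)-Z(s)$ has standard deviation at most $C\beta/\delta$. Since $R\ge0$, this gives $R(s,t)\ge(1-C|t-s|/\delta)_+$.

The right side is the correlation function of $W(Ct/\delta+1)-W(Ct/\delta)$. This process exceeds $20$ on $[\delta,96\delta]$ with a positive probability that does not depend on $\delta$. Slepian's inequality gives $\mathbb P(E_2)\ge c$.

The right side of (4.2) is therefore at least $cy^2/\sigma^2=c\min(1,g/\sigma^2)$. ∎

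### 4.4. Minimizers at inner points

We now prove Proposition 4.3. Consider the random compact set
$$\mathcal C=\{\theta\in L:\ Y_m(t)-Y_m(\theta)\ge W(\theta)(t-\theta)\ \ \forall t\in L\}.$$
When $L$ is an interval, this is the contact set of integrated Brownian motion with its convex minorant. Such sets appear in the work of Sinai [14] and Bertoin [1] on the Burgers equation.

For a gap $I=\,]u,v[$ of $L$, let $O_I$ be the oscillation of $W$ on $[u-|I|,v+|I|]$. The error made on $I$ when $Y_m$ is replaced by $Y$ is at most $|I|O_I$. The main estimate says that these errors are summable near $\mathcal C$.

**Lemma 4.4.** *Almost surely,*
$$\Sigma:=\sum_I\frac{|I|\,O_I}{|I|+\operatorname{dist}(I,\mathcal C)}<\infty.$$

We first finish the proof of the proposition, and then prove the lemma.

*Proof of Proposition 4.3.* Fix a path with $\Sigma<\infty$, and write $Y_m^a(t)=Y_m(t)-at$ and $Y^a(t)=Y(t)-at$. Suppose that an inner point $\theta$ minimizes $Y_m^a$ on $L$. The difference quotients of $Y_m$ at $\theta$ tend to $W(\theta)$ along $L$, from both sides. Hence $a=W(\theta)$ and $\theta\in\mathcal C$. We discard two null sets of slopes $a$.

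*Large gaps.* For a gap $I=\,]u,v[$, the image under $W$ of $\mathcal C\cap[u-|I|,v+|I|]$ has measure at most $O_I$. It is empty unless $\operatorname{dist}(I,\mathcal C)\le|I|$. The measures of these images thus add up to at most $2\Sigma$, and almost every $a$ belongs to finitely many of them. An inner point is at positive distance from each gap. For such $a$, therefore, all gaps $I$ close enough to $\theta$ satisfy
$$|I|<\operatorname{dist}(I,\theta).\tag{4.3}$$

*Near ties.* Let $\Delta$ be a closed dyadic interval of length $r\le1$ that meets $\mathcal C$. Let $\varepsilon(\Delta)$ be the sum of $|I|O_I$ over the gaps contained in the $16r$-neighborhood of $\Delta$. For each $r$, a given gap is counted at most $C$ times, and only if $|I|+\operatorname{dist}(I,\mathcal C)\le50r$. Hence
$$\sum_\Delta\frac{\varepsilon(\Delta)}{|\Delta|}\le C\,\Sigma.$$
Let $\Delta^+$ and $\Delta^-$ be the parts of $L$ at distance at least $r$ from $\Delta$, on its right and on its left. When $\Delta^\pm$ is nonempty, the function
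$$a\mapsto\min_{\Delta^\pm}Y_m^a-\min_{\Delta\cap L}Y_m^a$$
is monotone, with slope at least $r$ in absolute value. It lies in $[0,2\varepsilon(\Delta)]$ on a set of measure at most $2\varepsilon(\Delta)/r$. By the Borel–Cantelli lemma, for almost every $a$ this happens for finitely many $\Delta$ only. For such $a$, and all small $\Delta$ containing $\theta$,
$$Y_m^a(t)-Y_m^a(\theta)>2\varepsilon(\Delta)\quad\text{whenever }t\in L\text{ and }|t-\theta|\ge2|\Delta|.\tag{4.4}$$

*Conclusion.* Let $s\ne\theta$ be close to $\theta$. Choose $\Delta\ni\theta$ of length $r$, with $4r\le|s-\theta|<8r$. If $s\in L$, put $t=s$. Otherwise $s$ lies in a gap $I$, and we let $t$ be an end of $I$ at which $Y^a$ is smaller. By (4.3), both ends of $I$ are at distance between $2r$ and $16r$ from $\theta$.

On $I$, the function $Y^a$ differs from its chord by at most $|I|O_I$. So in both cases $Y^a(s)\ge Y^a(t)-\varepsilon(\Delta)$. Also, $m$ is the identity on $L$ and maps each gap into its closure. The increments of $Y$ and $Y_m$ between $\theta$ and $t$ thus differ by at most $\varepsilon(\Delta)$. By (4.4),
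$$Y^a(s)-Y^a(\theta)\ge Y_m^a(t)-Y_m^a(\theta)-2\varepsilon(\Delta)>0.\qquad∎$$

The proof of Lemma 4.4 uses a one-sided estimate. Suppose for now that $\min L=0$. For $r>0$, split $Y_m=U_r+V_r$, where $U_r(t)=\int_0^tW(m(s)\wedge r)\,ds$. The process $V_r$ depends only on the increments of $W$ after time $r$, and it vanishes on $L\cap[0,r]$. With the convention $\sup\emptyset=0$, set
$$S=\sup_{t\in L\setminus\{0\}}\Big(-\frac{Y_m(t)}t\Big)_+,\qquad S_r=\sup_{t\in L\setminus\{0\}}\Big(-\frac{V_r(t)}t\Big)_+,\qquad M_r=\max_{[0,r]}|W|.$$
Then $|S-S_r|\le M_r$, and $S_r$ is independent of $W|_{[0,r]}$.

**Lemma 4.5.** *For $0<g\le r$ and $k\ge1$,*
$$\mathbb P(S_r\le k\sqrt r)\le C\sqrt k\,(r/g)^{1/4}\,\mathbb P(S\le\sqrt g).$$

*Proof.* Let $p(y)=\mathbb P(S\le y)$. Intersecting with the independent event $\{M_r\le\sqrt r\}$ gives
$$\mathbb P(S_r\le k\sqrt r)\le C\,p\big((k+1)\sqrt r\big).\tag{4.5}$$

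We next prove the lemma with an unspecified dependence on $k$. Let $t\in L$ with $t>r$. Since $m\le t$ on $[0,t]$ and $\int_0^tm=t^2/2$, we have $m\ge t/4$ on at least a third of $[0,t]$. Suppose that $W\ge-\sqrt r$ on $[0,r]$ and $W\ge(3k+2)\sqrt r$ on $[r/4,r]$. Then $U_r(t)\ge k\sqrt r\,t$. By scaling, the event
$$\{U_r(t)\ge k\sqrt r\,t\ \text{ for all }t\in L,\ t>r\}$$
has probability at least some $c_k>0$ that depends only on $k$.

This event is positively correlated with the event in (3.3) for $y=\sqrt g$. Both depend only on $W|_{[0,r]}$. Together with $S_r\le k\sqrt r$, they imply $S\le\sqrt g$. Hence
$$\mathbb P(S_r\le k\sqrt r)\le C_k\,(r/g)^{1/4}\,p(\sqrt g).\tag{4.6}$$

Now let $Q=\sup_{y\ge\sqrt g}p(y)/\sqrt y$, which is finite. Fix an integer $k_0$ and split according to the value of $M_r/\sqrt r$:
$$p(\sqrt r)\le\mathbb P\big(S_r\le(k_0+1)\sqrt r\big)+\sum_{k>k_0}\mathbb P(M_1\ge k-1)\,\mathbb P\big(S_r\le(k+1)\sqrt r\big).$$
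Apply (4.6) to the first term and (4.5) to the others. Dividing by $r^{1/4}$ and taking the supremum over $r\ge g$, we get
$$Q\le C_{k_0+1}\,g^{-1/4}p(\sqrt g)+CQ\sum_{k>k_0}\sqrt{k+2}\;\mathbb P(M_1\ge k-1).$$
For a large absolute constant $k_0$, the last term is at most $Q/2$. Thus $Q\le Cg^{-1/4}p(\sqrt g)$, and (4.5) completes the proof. ∎

*Proof of Lemma 4.4.* We bound each term, in expectation, by the length of an interval of slopes for which the minimum is at an end of $I$. These lengths are summable because the intervals barely overlap. A similar summation of slopes is used by Molchan [13] to bound persistence probabilities.

Fix a gap $I=\,]u,v[$ of length $g$, and set
$$S^+=\sup_{t\in L,\ t>v}\Big(W(v)-\frac{Y_m(t)-Y_m(v)}{t-v}\Big)_+,\qquad S^-=\sup_{t\in L,\ t<u}\Big(\frac{Y_m(u)-Y_m(t)}{u-t}-W(u)\Big)_+.$$
These are variables of type $S$, for the Brownian motions $W(v+\cdot)-W(v)$ and $W(u)-W(u-\cdot)$. Let $S_r^\pm$ be the corresponding variables $S_r$.

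Let $\Lambda_I$ be the possibly empty interval $]W(u)+S^-,\,W(v)-S^+[$. If $a\in\Lambda_I$, all minimizers of $Y_m^a$ on $L$ belong to $\{u,v\}$. A point is an end of at most two gaps, so each $a$ lies in at most two intervals $\Lambda_I$. These intervals are contained in the range of $W$ on the convex hull of $L$. Therefore
$$\sum_I\mathbb E|\Lambda_I|<\infty.\tag{4.7}$$
The variables $S^+$, $S^-$ and $W(v)-W(u)$ are independent. Requiring the last one to exceed $3\sqrt g$, we find
$$\mathbb E|\Lambda_I|\ge c\sqrt g\ \mathbb P(S^+\le\sqrt g)\,\mathbb P(S^-\le\sqrt g).\tag{4.8}$$

Let $r\ge g$, and let $O$ be the oscillation of $W$ on $[u-2r,v+2r]$. Suppose that some $\theta\in\mathcal C$ lies within distance $r$ of $I$. We claim that $S^\pm\le2O$. For $t\in L\cap\,]v,v+2r]$, the term in the definition of $S^+$ is at most $O$. For $t\in L$ with $t>v+2r$, the definition of $\mathcal C$ gives
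$$\begin{aligned}Y_m(t)-Y_m(v)-W(\theta)(t-v)&\ge-\big[Y_m(v)-Y_m(\theta)-W(\theta)(v-\theta)\big]\\&\ge-O|v-\theta|\ge-O\,(t-v).\end{aligned}$$
Since $|W(\theta)-W(v)|\le O$, the term is at most $2O$. The argument for $S^-$ is symmetric.

It follows that $S^\pm_{2r}\le3O$. The variables $S_{2r}^+$, $S_{2r}^-$ and the pair $(O,O_I)$ depend on disjoint sets of increments of $W$, so they are independent. We split according to the value of $O/\sqrt r$, and use the Cauchy–Schwarz inequality, Lemma 4.5 and (4.8):
$$\begin{aligned}\mathbb E\big[O_I;\ \operatorname{dist}(I,\mathcal C)\le r\big]&\le\sum_{k\ge1}\mathbb E\big[O_I;\ O\ge(k-1)\sqrt r\big]\prod_\pm\mathbb P\big(S^\pm_{2r}\le3k\sqrt r\big)\\&\le C\sqrt g\,\Big(\frac rg\Big)^{1/2}\prod_\pm\mathbb P(S^\pm\le\sqrt g)\ \sum_{k\ge1}k\,\mathbb P\big(O\ge(k-1)\sqrt r\big)^{1/2}\\&\le C\,(r/g)^{1/2}\,\mathbb E|\Lambda_I|.\end{aligned}$$
Finally, $g/(g+z)\le\sum_{j\ge0}2^{-j}\mathbf 1_{z\le2^jg}$ for every $z\ge0$. Taking $r=2^jg$, we obtain
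$$\mathbb E\,\Sigma\le C\sum_{j\ge0}2^{-j/2}\sum_I\mathbb E|\Lambda_I|,$$
which is finite by (4.7). ∎

## 5. Consequences for the empirical Fréchet mean

### 5.1. The type of the limit

**Corollary 5.1.** *Under (H), the following hold.*

1. *A Fréchet mean is an atom of $\omega_\mu$ if and only if it is isolated in $K$ from at least one side.*
2. *The law $\omega_\mu$ has no atom if and only if $\mu=\lambda$.*
3. *The law $\omega_\mu$ is purely atomic if and only if $\lambda(K)=0$. This is the case whenever the absolutely continuous part of $\mu$ has a density different from $1$ almost everywhere.*

*Proof.* By Theorem 4.1, $\omega_\mu$ and $\lambda_K$ are equivalent. It remains to note that $m(t)=t$ on $K$. Thus $K=\mathbb S^1$ forces $\mu=\lambda$, and in general $m'=1$ at almost every point of $K$. ∎

### 5.2. Location in large samples

Convergence in law would still allow $p_n^*$ to wander through smaller and smaller gaps. When $K$ has length zero, it does not.

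**Corollary 5.2.** *Assume (H) and $\lambda(K)=0$. For every $\varepsilon>0$, there are finitely many gaps $I_1,\dots,I_k$ of $K$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(p_n^*\in\bar I_1\cup\dots\cup\bar I_k\big)\ge1-\varepsilon.$$

*Proof.* We use the coupling of Proposition 3.3. By Theorem 4.1, $\tau$ is almost surely one of the countably many ends of $K$. At each end, $G'$ is continuous by Lemma 3.2, and its value is Gaussian with variance $\sigma^2>0$. So $G'(\tau)\ne0$ almost surely.

If $K$ accumulates at $\tau$ from the right, minimality forces $G'(\tau)>0$. For large $n$, we then have $G_n'>0$ on a fixed neighborhood of $\tau$. Since $\Phi\ge0=\Phi(\tau)$, formula (3.2) shows that no empirical mean lies just to the right of $\tau$. The left side is similar.

Almost surely, then, all empirical means eventually lie in the closures of the one or two gaps adjacent to $\tau$. Choose a finite family that contains these gaps with probability at least $1-\varepsilon$, and apply Fatou's lemma. ∎

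## 6. Conclusion

Both parts of Theorem 4.1 rest on Lemma 3.4. The inequality that makes a point a Fréchet mean also makes the fluctuations around it more correlated than under the uniform measure. The exponent $1/4$ of integrated Brownian motion thus gives one bound valid for all distributions. We have not tried to optimize the constant $c$. The proof uses the cyclic order at every step, and we do not know whether the lower bound $\omega_\mu\ge c\lambda_K$ has an analogue on spheres of higher dimension.
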